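\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bb}{\mathfrak b}
\newcommand{\ee}{\mathbf e}
\newcommand{\D}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Optimal Transfer Exponent from Approximation Rates\\ to Loss Barriers in Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
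Consider bias-free one-hidden-layer ReLU networks on $\R^n$ with first-layer rows in the unit ball, an $\ell_1$ output penalty, and a convex Lipschitz loss. Baturin showed that if the optimal value at width $l$ converges at rate $O(l^{-s})$, then barriers at width $m$ are $O(m^{-s/((n-1)s+1)})$. We determine the best exponent in this implication for every $n\ge3$ and every $s$. It equals
\[
\beta(s)=\frac{2(n+1)s}{2(n-1)s+n}\qquad\text{for } s\ge\frac{n+2}{2n-2},
\]
and slower approximation rates hold automatically. For each such $s$, one bounded distribution with absolute loss has approximation rate $l^{-s}$ and barriers $m^{-\beta(s)-o(1)}$ at infinitely many widths. Behind this exponent is a law for two widths. If width $l$ is already exactly optimal, the worst barrier between global minimizers at width $m\ge l$ is $l^{n/(2n-2)}m^{-(n+1)/(n-1)}$, up to a factor $m^{\varepsilon}$. The lower bounds use two networks that agree on all the data, one of them supported mostly on a random subset of a grid.
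\end{abstract}

\section{Introduction}

Suppose that narrow networks already solve a learning problem well. How flat must the landscape of a much wider network be? We answer this question, at the level of exponents, for a regularized shallow ReLU model.

Freeman and Bruna \cite{FB} connect two networks by freeing some neurons in each and passing through a narrow reference network. Baturin \cite{Bat} adapted this scheme to convex Lipschitz losses and turned it into a transfer principle. If the optimal values satisfy $e(l)-e_\infty=O(l^{-s})$, then barriers at width $m$ are $O(m^{-s/((n-1)s+1)})$ \cite[Corollary~5.8]{Bat}. That paper gives no lower bound. It leaves open both how cheaply neurons can be freed and whether a different kind of path could do better.

A lower bound has to reconcile opposite demands. The problem must be easy to approximate at every width, so it cannot be built from a target that needs many neurons. It must also have a wide, nearly optimal solution from which no group of neurons can be removed cheaply. Since the input dimension is fixed, the neurons cannot be given private coordinates.

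We prove three results.
\begin{enumerate}
\item For $n\ge2$, freeing $l$ out of $m$ neurons costs $O(l^{n/(2n-2)}m^{-(n+1)/(n-1)})$. This gives a finite-width barrier bound (Theorem~\ref{thm:upper}).
\item For $n\ge3$ the bound is attained, up to $m^{\varepsilon}$, for all large $l\le m$. In the examples width $l$ is exactly optimal and both endpoints are global minimizers (Theorem~\ref{thm:two}).
\item For $n\ge3$ the optimal transfer exponent is $\beta(s)=2(n+1)s/(2(n-1)s+n)$ whenever $s\ge(n+2)/(2n-2)$. A single distribution excludes every larger exponent (Theorem~\ref{thm:transfer}).
\end{enumerate}
For $n=3$ and $s=2$, the exponent rises from $2/5$ to $16/11$ and can rise no further. As $n\to\infty$, the earlier exponent tends to zero while $\beta(s)\to2s/(2s+1)$. The lower bounds apply to all continuous paths. Compression followed by interpolation is therefore optimal in the worst case, up to $m^{o(1)}$, at every approximation rate.

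Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets notation. Section~\ref{sec:upper} contains the upper bound. Section~\ref{sec:construction} builds the two competing networks, and Section~\ref{sec:rates} deduces the sharp rates. Section~\ref{sec:discussion} lists what remains open.

\section{Related Work}\label{sec:related}

\subsection{Upper bounds on barriers}
The closest work is \cite{Bat}, whose model and path construction we use. Our upper bound changes only its compression step. Kuditipudi et al.\ \cite{Kud} and Shevchenko and Mondelli \cite{SM} obtain small barriers for dropout-stable networks and for networks trained by stochastic gradient descent. Their hypotheses concern the endpoints, whereas a transfer principle assumes something only about the optimal values.

\subsection{Disconnected sublevel sets}
Kuditipudi et al.\ \cite[Section~5]{Kud} also show that data generated by a two-neuron teacher can have disconnected global minimizers at any prescribed student width, with a data set that grows with that width. Theorem~\ref{thm:two} is a quantitative counterpart in fixed dimension. Nguyen \cite{Ngu} disconnects minimizers by exchanging two neurons. Our obstruction depends only on the predictor and survives permutations.

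For finite data, Kim, Mishkin, and Pilanci \cite{KMP} explain disconnection as the effect of a cardinality constraint on a convex solution set. Our examples use that mechanism, with a segment as the convex set, and the work lies in estimating the cost of leaving it. Huang et al.\ \cite{HPWL} construct one three-dimensional target with suboptimal local minima at every width, but do not bound barriers from below. We have not found in the literature a barrier lower bound under a prescribed approximation rate.

\subsection{Approximation theory}
The rate $l^{-(n+2)/(2n-2)}$ for networks of bounded $\ell_1$ norm comes from the approximation of zonoids by Bourgain and Lindenstrauss \cite{BL}, Matou\v sek \cite{Mat96}, and Siegel \cite{Sie}; Bach \cite{Bach} made the connection with networks. We borrow from this literature the moment-preserving random rounding of small groups of neurons. Lemma~\ref{lem:prune} localizes it in order to remove a prescribed number of neurons. Lemma~\ref{lem:random} combines Makovoz's refinement of Maurey sampling \cite{Mak} with a count of the sampled approximants, as in the margin bounds of Schapire et al.\ \cite{SFBL}.

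\section{Model and Quantities}\label{sec:model}

Let $n\ge2$, write $|\cdot|$ for the Euclidean norm, and let $\mathcal W_m$ be the set of $(W,\theta)$ with rows $|w_i|\le1$ in $\R^n$ and $\theta\in\R^m$. For $\kappa>0$ put
\[
\Phi(x)=\sum_{i=1}^m\theta_i(w_i\cdot x)_+,
\qquad
F_m(W,\theta)=\E\,\mathcal L(Y,\Phi(X))+\kappa\norm\theta_1 .
\]

\begin{assumption}[Hypotheses of \cite{Bat}]\label{ass}
The loss is convex and $L$-Lipschitz in its second argument, $\E|X|^2$ and $\E|\mathcal L(Y,0)|$ are finite, and the risk of every network is at least a constant $\underline R$.
\end{assumption}

Thus $F_m\le\lambda$ implies $\norm\theta_1\le(\lambda-\underline R)/\kappa$. An \emph{absolute-loss problem} has $\mathcal L(y,u)=|y-u|$, $|X|\le1$, and $|Y|\le1$. It satisfies Assumption~\ref{ass} with $L=1$ and $\underline R=0$.

\begin{definition}[Optimal values and thickening]
Set $e(l)=\min F_l$ and $e_\infty=\lim_l e(l)$. For $\lambda\ge e(m)$, set
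\[
\bb_m(\lambda)=\sup_{F_m(\vartheta^A),\,F_m(\vartheta^B)\le\lambda}\ \inf_{\vartheta(\cdot)}\Bigl(\max_{0\le t\le1}F_m(\vartheta(t))-\lambda\Bigr)_+ ,
\]
with the infimum over continuous paths in $\mathcal W_m$ from $\vartheta^A$ to $\vartheta^B$.
\end{definition}

Throughout,
\begin{equation}\label{eq:exponents}
d=n-1,\qquad p=\frac{d+1}{2d},\qquad \rho=\frac{d+2}{d},\qquad \alpha=\rho-p=\frac{d+3}{2d},\qquad \beta(s)=\frac{\rho s}{s+p}.
\end{equation}
Constants $c,C>0$ may change between occurrences. They depend only on $n$, and on the accuracy parameter once one is fixed.

\begin{proposition}[{Reference path \cite[Lemma~4.4 and Theorem~4.2 with $r=0$]{Bat}}]\label{prop:path}
Every point of $\mathcal W_m$ is joined, with nonincreasing objective, to a point whose active rows have norm one. Suppose that $(W_A,\theta_A)$ and $(W_B,\theta_B)$ have objective at most $\lambda$, and that $\theta_A',\theta_B'\in\R^m$ each have at least $l\ge1$ zero coordinates. Then the two points are joined by a path on which
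\[
F_m\le\max\{\lambda,\ e(l),\ F_m(W_A,\theta'_A),\ F_m(W_B,\theta'_B)\}.
\]
\end{proposition}

We also use three classical facts.
\begin{itemize}
\item \emph{Cuttings} \cite{CF,Mat91}. Given $r\ge1$ and finitely many weighted hyperplanes of total weight at most one, $\R^d$ is covered by $Cr^d$ closed, possibly unbounded, simplices whose interiors each meet hyperplanes of weight at most $1/r$.
\item \emph{Packing} (\cite{Hau}; \cite[Section~5.3]{MatBook}). Given a finite $S\subset\R^d$ and an integer $r\ge1$, there are $r$ half-spaces such that every half-space differs from one of them on at most $C|S|r^{-1/d}$ points of $S$.
\item \emph{Cosine transform} \cite[Section~3.5]{Sch}. Every smooth even function on $S^{n-1}$ has the form $w\mapsto\int(w\cdot x)_+\,d\nu(x)$ for a finite even signed measure $\nu$ on $S^{n-1}$.
\end{itemize}

\section{A Finite-Width Upper Bound}\label{sec:upper}

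An input $x$ \emph{splits} a set of rows if $w_i\cdot x$ takes both a positive and a negative value on it.

\begin{lemma}[Partition]\label{lem:partition}
Let $\mathcal P$ be a probability measure on $\R^n$ and $K\ge1$ an integer. Any finite list of unit rows can be divided into at most $K$ classes, each split with probability at most $CK^{-1/d}$.
\end{lemma}

\begin{proof}
Only the signs of the $w_i\cdot x$ matter, so we may take $\mathcal P$ finitely supported. Project the rows radially onto the $2n$ facets of $[-1,1]^n$, and take a cutting with $r=cK^{1/d}$ in each facet. An input that splits the rows in a simplex vanishes somewhere in its interior. If $cK^{1/d}<1$, one class suffices.
\end{proof}

\begin{lemma}[Local pruning]\label{lem:prune}
Let the rows have norm one, let $\varrho$ be a measure with $M=\int|x|\,d\varrho<\infty$, and let $1\le l\le m/(4n+8)$. There is $\theta'$ with at least $l$ zero coordinates such that each $\theta_i'$ is a nonnegative multiple of $\theta_i$,
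\[
\norm{\theta'}_1=\norm\theta_1,\qquad \sum_i\theta_i'w_i=\sum_i\theta_iw_i,\qquad
\int|\Phi'-\Phi|\,d\varrho\le CM\norm\theta_1\,l^{p}m^{-\rho}.
\]
For every $k\ge4n+8$, the same invariants can be kept with at most $k$ active neurons and error $CM\norm\theta_1k^{-\alpha}$.
\end{lemma}

\begin{proof}
Assume $M>0$, and let $\mathcal P$ be the average of $|x|\varrho/M$ and the uniform law on the sphere. At least $m/2$ indices have $|\theta_i|\le2\norm\theta_1/m$. Apply Lemma~\ref{lem:partition} to them with $K=\lfloor m/((4n+8)l)\rfloor$. Some class has at least $(2n+4)l$ members, and the set $E$ of inputs splitting it has $\mathcal P(E)\le C(l/m)^{1/d}$.

Apply the lemma again to this class, with $K=l$ and the law $\mathcal P(\,\cdot\mid E)$; this step is unnecessary if $\mathcal P(E)=0$. The subclasses contain $l$ disjoint groups of $n+2$ indices. Each group is split with $\mathcal P$-probability at most $h=Cm^{-1/d}$. Because of the uniform part of $\mathcal P$, each has diameter at most $2\pi h$.

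Leave a group alone if it contains a zero coefficient. Otherwise choose $v\ne0$, supported on the group, with $\sum v_iw_i=0$ and $\sum v_i\sgn\theta_i=0$. The numbers $y$ for which $\theta+yv$ stays in the closed orthant of $\theta$ form a compact interval around zero. Move to a random endpoint of this interval, with mean zero and independently across groups. This creates a zero in each group and preserves the stated invariants.

A group contributes no error at $x$ unless $x$ splits it. In that case $|w_i\cdot x|\le Ch|x|$ on the group, so the contribution is at most $C\norm\theta_1h|x|/m$. Let $N(x)$ count the split groups; it vanishes off $E$. Independence and the Cauchy--Schwarz inequality bound the expected error by
\[
\frac{CM\norm\theta_1h}{m}\int\sqrt{N}\,d\mathcal P
\le\frac{CM\norm\theta_1h}{m}\sqrt{\mathcal P(E)\,lh}
\le CM\norm\theta_1l^pm^{-\rho}.
\]
For the last assertion, repeatedly remove $\lfloor m'/(4n+8)\rfloor$ of the $m'$ active neurons while $m'>k$, and sum the geometric series of errors.
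\end{proof}

Applying the last assertion to minimizers of arbitrarily large width recovers the rate known from zonoid approximation:
\begin{equation}\label{eq:universal}
e(l)-e_\infty=O(l^{-\alpha}).
\end{equation}

\begin{theorem}[Finite-width barrier bound]\label{thm:upper}
Under Assumption~\ref{ass}, for $\lambda\ge e(m)$ and $1\le l\le m/(4n+8)$,
\[
\bb_m(\lambda)\le\max\Bigl\{e(l)-\lambda,\ \ CL\,\E|X|\,\frac{\lambda-\underline R}{\kappa}\;l^pm^{-\rho}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Bring the rows of both endpoints to the sphere; inactive rows move at no cost. Prune each endpoint by Lemma~\ref{lem:prune}, with $\varrho$ the law of $X$. The penalty is unchanged, and the risk grows by at most $L$ times the error. Now use Proposition~\ref{prop:path}.
\end{proof}

\section{Two Networks That Compete for Width}\label{sec:construction}

From now on $d\ge2$. Identify an input $x=(a,-b)\in\R^d\times\R$ with the affine function $x(u)=a\cdot u-b$. For a finitely supported signed measure $\mu$ on $\R^d$, put
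\[
f_\mu(x)=\int x(u)_+\,d\mu(u).
\]
This is a network with one neuron per atom. With unit rows, its output norm is $\int|(u,1)|\,d|\mu|$. We call $\int(u,1)\,d\mu$ the \emph{moments} of $\mu$. If $x$ has constant sign on the support of $\mu$, then $f_\mu(x)$ is either zero or $\int x\,d\mu$, so it depends on $\mu$ only through its moments.

We construct measures $\mu_A,\mu_B$ and place data only where $f_{\mu_A}=f_{\mu_B}$. Most atoms of each measure form a random subset of a grid in a cube. The other atoms, apart from boundedly many, lie on segments. They cancel the smooth part of the cube's output and leave a fine oscillation, whose zeros are dense enough to detect individual grid atoms. Further data force the segments and the cube to be scaled together. A predictor halfway between the two networks then needs nearly all atoms of both.

\subsection{Layout}
Everything in this subsection depends only on $d$. Let $\xi=(1,\dots,1)$, $\ell_1(u)=\xi\cdot u$, and $\ell_j(u)=\xi\cdot u+u_j$ for $2\le j\le d$. The map $(\ell_1,\dots,\ell_d)$ is a bijection of $\Z^d$.

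\paragraph{Pieces and cells.}
The \emph{$A$-pieces} are the cube $Q=[0,1]^d$ and the segments
\[
I_{ir}=c_{ir}+[-1,2]\,\ee_i,\qquad 1\le i\le d,\quad 0\le r\le\tbinom{d+1}2,
\]
where $c_{ir}$ has $i$th coordinate zero and all other coordinates positive. The \emph{$B$-pieces} are their images under the reflection $u\mapsto2o-u$, where $\xi\cdot o>\max\xi\cdot c_{ir}$. The \emph{cell} of a piece is its open $1$-neighborhood in the maximum norm. Choose $o$ and the $c_{ir}$ generically and multiply them by a large constant. This ensures:
\begin{itemize}
\item[(S)] Each of the functionals $u_j$, $\ell_j$, and $u_1-u_2$ maps the cells and the point $o$ to sets at mutual distance at least $10d$. The only exception is that $u_i$ does not separate $Q$ and the $I_{ir}$ from one another, nor their reflections from one another.
\end{itemize}
In the order given by $\xi$, the cube $Q$ comes first, then the $A$-segments, then $o$, and then the $B$-pieces. Polynomials of degree at most two on $\ee_i^\perp$ form a space of dimension $\binom{d+1}2$. By genericity, evaluation at any $\binom{d+1}2$ of the points $c_{ir}$ gives a basis of its dual. Hence there are numbers $q^0_{ir}$, all nonzero, with $\sum_rq^0_{ir}P(c_{ir})=0$ for every such polynomial $P$.

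\paragraph{Families of inputs.}
Let $\tau_0$ be a small constant, fixed below. For $1\le i\le d$, the family $\D_i$ consists of the inputs $x(u)=a\cdot u-b$ with
\[
a=\ee_i+a',\quad a'\perp\ee_i,\quad\norm{a'}_\infty\le\tau_0,\quad
b\in B(a'):=\{b:\ 0\le b-a'\cdot u\le1\text{ for all }u\in Q\}.
\]
Put $x^*(u)=-x(2o-u)$ and $\D_i^*=\{x^*:x\in\D_i\}$. The \emph{control family} $\D_0$ consists of
\[
x_{\tau,b}(u)=(\xi+\tau\ee_1)\cdot(u-o)-b,\qquad|\tau|\le\tau_0,\quad|b|\le b_0,
\]
where $b_0$ exceeds by $10d$ the supremum of $|\xi\cdot(u-o)|$ over the cells. Note that $x_{\tau,b}^*=x_{\tau,-b}$. All $2d+1$ families are compact and connected.

When $\tau_0=0$, the zero sets of each family fill a slab, which we call a \emph{data slab}. A \emph{price slab} is a set $\{u:\dist(\ell(u),\ell(U))\le1\}$, where either $U$ is a cube cell and $\ell$ is one of the $\ell_j$, or $U$ is the cell of a segment parallel to $\ee_i$ and $\ell=u_j$ with $j\ne i$.

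\paragraph{Auxiliary points.}
For each data slab, take two sets of $d+2$ points in general position just outside it, one on each side. Translate this group of $2d+4$ points far along the slab in a generic direction. By (S), we can arrange that its points lie in no data or price slab and that its convex hull meets no other data slab. We can also arrange that $u_1-u_2$ separates all auxiliary points from one another and from the closed cells.

Now fix $0<\tau_0\le1/(4d)$ so small that the following hold.
\begin{itemize}
\item[(T1)] Each $x\in\D_i$ vanishes at a point of every $I_{ir}$, and on no cell other than those of $Q$ and the $I_{ir}$.
\item[(T2)] $|x_{\tau,b}-x_{0,b}|\le1$ within distance $3$ of the cells.
\item[(T3)] Each input of a family strictly separates the two halves of that family's group, and has no zero on the convex hull of any other group.
\end{itemize}

\paragraph{Signs.}
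Give the cubes the sign $+$, and give $I_{ir}$ and its reflection the sign of $q^0_{ir}$. Each set of $d+2$ auxiliary points has an affine dependence with nonzero coefficients; give each point the sign of its coefficient. Add the line $\R\xi$ to each closed cell and to a small closed ball about each auxiliary point. The resulting columns are disjoint, because $u_1-u_2$ separates them. Let $Z$ be their union and $\varsigma:Z\to\{\pm1\}$ the sign function.

\begin{definition}[Admissibility]
A finitely supported measure is \emph{admissible} if each atom $u$ lies in $Z$ and has sign $\varsigma(u)$. A function is \emph{admissible with $k$ atoms} if it equals $f_\mu$ plus a linear function of $x$, for an admissible $\mu$ with $k$ atoms.
\end{definition}

\begin{lemma}[Linear corrections]\label{lem:aux}
Prescribe a vector of moments and one linear function for each family. Some admissible measure $\mu$ on the auxiliary points has these moments, and $f_\mu$ agrees with the prescribed function on each family. Its total variation is at most $C$ times the size of the prescribed data.
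\end{lemma}

\begin{proof}
First obtain the moments from any one set of $d+2$ points. Then put measures with opposite moments on the two halves of a group. By (T3), this adds an arbitrary linear function on that group's family, and changes neither the other families nor the total moments. Finally add large multiples of the affine dependences, which corrects the signs and changes nothing else.
\end{proof}

\subsection{A random measure on the cube}

Let $1/H$ be a large multiple of four. Put $\Lambda_H=H(\Z+\frac12)^d$ and $G=\Lambda_H\cap Q$, and let $\mu_G$ be the uniform probability measure on $G$.

For each $v\in G$ there are an index $i$ and an orthant of $\ee_i^\perp$ such that
\begin{equation}\label{eq:visible}
[\,a\cdot v-H/4,\ a\cdot v+H/4\,]\subset B(a')
\quad\text{for all $a'$ in the orthant with }\norm{a'}_\infty\le\tau_0 .
\end{equation}
To see this, let $y_j=\dist(v_j,\{0,1\})\ge H/2$ and choose $i$ with $y_i$ largest. By symmetry assume $v_i\ge1/2$. Choose the sign of $a'_j$ so that $a'_j(v_j-u_j)\le\tau_0y_j$ on $Q$. Then $1/4\le a\cdot v-a'\cdot u\le1-3y_i/4$ on $Q$, which gives \eqref{eq:visible}. Divide $G$ into at most $d2^{d-1}$ \emph{classes} according to the chosen index and orthant.

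The \emph{half-space norm} $\norm y_{\rm hs}$ of a function on a finite subset of $\R^d$ is the least $\sum|c_j|$ over representations $y=\sum c_j\mathbf 1_{U_j}$ by half-spaces. The indicator of a point has norm at most two. The next lemma says that a function of small norm cannot single out many points of a random set.

\begin{lemma}[Random sets]\label{lem:random}
Let $G_0\subset\R^d$ have at most $N$ points. Let $\Gamma$ be a random set with $\Pr(T\subset\Gamma)\le2^{-|T|/2}$ for all $T\subset G_0$. With probability $1-o(1)$ as $N\to\infty$, every $y:G_0\to\R$ that is nonpositive off $\Gamma$ satisfies
\[
|\{y\ge1\}|\le C(\log N)^3\,\norm y_{\rm hs}^{1/p}.
\]
\end{lemma}

\begin{proof}
Let $S=\{y\ge1\}$ be nonempty, so that $V=\norm y_{\rm hs}\ge1$. Put $r=\lceil(C_1V\log N)^{1/p}\rceil$ with $C_1$ large. Since $1/p<2$, it suffices to show $|S|\le Cr\log N$, and we may assume $r\le N$. We find a subset of $\Gamma$ that contains half of $S$ and has a short description.

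Take the $r$ half-spaces given by the packing fact for $S$, and let $U'$ be the one assigned to $U$. An optimal representation of $y$ can be rewritten as $y=y_0+V\,\E\zeta$. Here $y_0$ is a combination of the $r$ half-spaces with coefficients bounded by $V$, and $\zeta$ is a random function of the form $\pm(\mathbf 1_U-\mathbf 1_{U'})$. The function $\sigma=\E|\zeta|=\E\zeta^2$ is at most $Cr^{-1/d}$ on a set $S'\subset S$ with $|S'|\ge|S|/2$.

Let $\bar\zeta$ and $\bar\sigma$ be the averages of $\zeta$ and $|\zeta|$ over $r$ independent samples. By Bernstein's inequality and a union bound, some sample satisfies
\[
|\bar\zeta-\E\zeta|+|\bar\sigma-\sigma|\le C\Bigl(\sqrt{\frac{\sigma\log N}{r}}+\frac{\log N}r\Bigr)\quad\text{on }G_0 .
\]
For a constant $C_2$ independent of $C_1$, the set $T_0=\{\bar\sigma\le C_2r^{-1/d}\log N\}$ therefore contains $S'$. On $T_0$ the same inequality gives $\sigma\le Cr^{-1/d}\log N$, and hence
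\[
V|\bar\zeta-\E\zeta|\le CVr^{-p}\log N\le1/8 .
\]
The function $y_0+V\bar\zeta$ is a combination of $3r$ half-space indicators with coefficients bounded by $V\le r$. Round the coefficients to multiples of $1/(24r)$ and call the result $\bar y$. Then $|\bar y-y|\le1/4$ on $T_0$, so $T=T_0\cap\{\bar y\ge1/2\}$ satisfies $S'\subset T\subset\Gamma$.

Half-spaces have $O(N^d)$ traces on $G_0$. For each $r$, the set $T$ thus belongs to a list of at most $N^{Cr}$ sets that does not depend on $\Gamma$ or $y$. With probability at least $1-\sum_{r\ge1}N^{-2r}$, for every $r$, no listed set with more than $C'r\log N$ points lies in $\Gamma$. On this event $|S|\le2C'r\log N$.
\end{proof}

\begin{lemma}[Grid measure]\label{lem:grid}
For small $H$ and any even integer between $2(4H)^{-d}$ and $4(4H)^{-d}$, there is a probability measure $\mu_\Gamma$ on a set $\Gamma\subset G$ of that size, with all masses at least $H^d$, such that:
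\begin{enumerate}
\item[(i)] $|f_{\mu_\Gamma}(x)-f_{\mu_G}(x)|\le C|x|H^{(d+3)/2}|\log H|$ for all $x$;
\item[(ii)] if $z:G\to\R$ is nonnegative off $\Gamma$ and has half-space norm at most $V$ on each class, then its negative part satisfies $\sum_{v\in S}z_-(v)\le C|\log H|^3\,V|S|^{1-p}$ for every $S\subset G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $G$ into cubical blocks of $4^d$ points. Each block consists of at least eight pairs symmetric about its center. Assign to each block the number one or two, so as to reach the desired size, and choose that many distinct pairs uniformly and independently across blocks. Spread the mass $(4H)^d$ equally over the chosen points.

On each block, $\mu_\Gamma-\mu_G$ has zero moments and zero expectation. For $|x|=1$, only the $O(H^{1-d})$ blocks on which $x$ changes sign contribute to the difference in (i), each by $O(H^{d+1})$. Hoeffding's inequality on an $H^{2d}$-net of the sphere, together with Lipschitz continuity, gives (i) with probability $1-o(1)$.

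A given point is chosen with probability at most $1/4$, and a block contains at most four chosen points. Thus $\Pr(T\subset\Gamma)\le4^{-|T|/4}$, and Lemma~\ref{lem:random} applies on every class. Used for positive multiples of $-z$, it bounds the $j$th largest value of $z_-$ on a class by $C|\log H|^3Vj^{-p}$. Summing gives (ii), because $p<1$.
\end{proof}

\subsection{The two networks and their cost}

Fix $0<\epsilon\le1/4$ and a large integer $N_A$. Let $1/H$ be a multiple of four nearest to $4(N_A/3)^{1/d}$, and set
\[
\gamma=H^{6\epsilon},\qquad h_0=\bigl\lceil H^{-(d+3)/4-2\epsilon}\bigr\rceil^{-1},\qquad h_r=h_0/K\quad(r\ge1),
\]
where $K$ is a large constant integer. Since $d\ge2$, we have $h_0=o(H)$ and $1/h_0=o(N_A)$. Choose $q_{ir}=q^0_{ir}+O(\gamma)$ so that
\begin{equation}\label{eq:quadrature}
\sum_rq_{ir}P(c_{ir})=-\gamma\int P\,d\mu_G
\end{equation}
for all polynomials $P$ of degree at most two that do not depend on $u_i$. Define the admissible measure
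\[
\mu_A^\circ=\gamma\mu_\Gamma+\sum_{i,r}q_{ir}h_r\sum_{y\in h_r(\Z+\frac12)\cap[-1,2]}\delta_{c_{ir}+y\ee_i}.
\]
Choose $|\Gamma|$ so that its atoms and the auxiliary points together number $N_A$ or $N_A-1$.

\paragraph{Oscillation.}
If $y_0\le y_1$ are multiples of $h$ and $b\in[y_0,y_1]$, then
\[
h\sum_{y\in h(\Z+\frac12)\cap[y_0,y_1]}(y-b)_+=\tfrac12(y_1-b)^2-\tfrac12\dist(b,h\Z)^2 .
\]
Indeed, both sides vanish near $y_1$ and have the same second derivative. For $x\in\D_i$, apply this identity to the segments $I_{ir}$ and to the lines of $G$ parallel to $\ee_i$. The quadratic terms cancel by \eqref{eq:quadrature}, and the other segments contribute linear functions by (T1). Up to a linear function with bounded coefficients, $f_{\mu_A^\circ}$ therefore equals
\begin{equation}\label{eq:Xi}
\Xi_i^A=\frac{q_{i0}h_0^2}{16}-\frac12\sum_rq_{ir}\dist(b-a'\cdot c_{ir},h_r\Z)^2+\gamma E_i+\gamma(f_{\mu_\Gamma}-f_{\mu_G})
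\end{equation}
on $\D_i$, where
\[
E_i(a',b)=\frac{H^2}{24}-\frac12\int\dist(b-a'\cdot u,H\Z)^2\,d\mu_G(u).
\]
(Constants are linear on $\D_i$, since $a_i=1$.) The function $\frac1{24}-\frac12\dist(\cdot,\Z)^2$ has mean zero and Fourier coefficients $O(k^{-2})$. Summing the geometric series in each coordinate gives
\[
\sup_b|E_i(a',b)|\le CH^2\sum_{k\ge1}k^{-2}\prod_{j\ne i}\min\Bigl\{1,\frac{H}{\dist(ka'_j,\Z)}\Bigr\}.
\]
The integral of the right side over $a'$ is at most $CH^{d+1}|\log H|^{d-1}$. Call $a'$ \emph{good} if $\sup_b|E_i|\le H^{(d+3)/2-\epsilon}$, and \emph{bad} otherwise. Markov's inequality gives
\begin{equation}\label{eq:bad}
\operatorname{vol}\{a'\text{ bad}\}\le CH^{(d-1)/2+\epsilon}|\log H|^{d-1}.
\end{equation}
For good $a'$, the last two terms of \eqref{eq:Xi} are $O(H^{(d+3)/2+5\epsilon})=o(h_0^2)$. The terms with $r\ge1$ are $O(h_0^2/K^2)$. The constant plus the term with $r=0$ takes both values $\pm q_{i0}h_0^2/16$ in each period. For large $K$ we conclude:
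\begin{equation}\label{eq:zeros}
\text{for good $a'$, $\ \Xi_i^A$ has a zero in every closed subinterval of $B(a')$ of length $h_0$.}
\end{equation}

\paragraph{Completion.}
Repeat the construction for another large integer $N_B$, with its own mesh sizes and functions $\Xi_i^B$, and reflect the measure to obtain $\mu_B^\circ$. The operation $f(x)\mapsto f(x^*)$ reflects the measure of $f$ and adds a linear function. By Lemma~\ref{lem:aux}, we can add auxiliary atoms to obtain admissible measures $\mu_A,\mu_B$ with zero moments and bounded total variation such that $\Delta=f_{\mu_A}-f_{\mu_B}$ satisfies
\begin{equation}\label{eq:Delta}
\Delta(x)=\Xi_i^A(x),\quad\Delta(x^*)=-\Xi_i^B(x)\quad(x\in\D_i),
\qquad \pm\Delta(x_{\pm\tau_0,b})\ge1\quad(|b|\le b_0).
\end{equation}
For the last condition, prescribe on $\D_0$ a large constant multiple of the linear function $\tau=a_1-a_2$. Let $t(f)$ be the unique number $t$ for which
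\begin{equation}\label{eq:g}
g=f-tf_{\mu_A}-(1-t)f_{\mu_B}
\end{equation}
has equal values at $x_{\tau_0,0}$ and $x_{-\tau_0,0}$. This is an affine functional with $t(f_{\mu_A})=1$ and $t(f_{\mu_B})=0$.

\paragraph{Data.}
Let $\nu_A$ be the sum of the following measures on zeros of $\Delta$. The zeros exist by \eqref{eq:zeros}, \eqref{eq:Delta}, and the intermediate value theorem. We always take the smallest suitable $b$ or $\tau$, which is a measurable choice.
\begin{enumerate}
\item[(D1)] For each $i$ and each good $a'$, take a zero in every interval $[jh_0,(j+1)h_0]\subset B(a')$ with $j\in\Z$. Give it weight $h_0$, and integrate over $a'$.
\item[(D2)] For each segment $I=I_{ir}$ and $y\in[-4,3]$, take a zero $x_I(y)\in\D_0$ that vanishes at the point $c_{ir}+y\ee_i$. Distribute $y$ according to $\varrho_I$, the sum of Lebesgue measure on $[-4,3]$ and the image of the $i$th measure in (D1) under $(a',b)\mapsto b-a'\cdot c_{ir}$.
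\item[(D3)] Take three zeros $x_{\tau,b}$ with $b=1,-1,-b_0$, each with weight one.
\end{enumerate}
Define $\nu_B$ by carrying out the same construction for $-\Delta(x^*)$, with the $B$ mesh sizes, and applying $x\mapsto x^*$. Both measures have bounded mass and bounded support.

\paragraph{Prices.}
We next charge atoms for leaving their intended positions. Let $\pi_0$ be the sum of the following piecewise linear ridge functions, each supported in its price slab, and of their $B$ counterparts.
\begin{itemize}
\item For $I_{ir}$ and $j\ne i$, take $\sgn(q^0_{ir})\min\{y,(2-y)_+\}$, where $y=|(u-c_{ir})_j|$.
\item For $Q$ and each $j$, take $H\dist(\ell_j(u),\ell_j(\Lambda_H))$, set to zero beyond its first zeros outside the $\ell_j$-image of the cell.
\end{itemize}
By (S), the terms belonging to one piece vanish on all other cells. Let $Z_0$ be the set of points of $Z$, outside the cells, that lie in a price slab or at which an input from one of the families vanishes. The gradients of all these inputs and functionals have inner product at least $1/2$ with $\xi$, so $Z_0$ is compact. It is disjoint from the pieces and the auxiliary points.

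Fix a smooth compactly supported $\psi$, independent of $N_A$ and $N_B$, that vanishes on the pieces and auxiliary points, with $\varsigma\psi\ge0$ on $Z$ and $\varsigma\psi\ge1+\sup|\pi_0|$ on $Z_0$. Then $\pi=\psi+\pi_0$ vanishes at the atoms of $\mu_A$ and $\mu_B$. It satisfies $\varsigma\pi\ge0$ on $Z$, and
\begin{equation}\label{eq:price}
\varsigma(u)\pi(u)\ge
\begin{cases}
1&\text{on }Z_0,\\
\text{the distance from $u$ to the line of $I_{ir}$}&\text{on the cell of }I_{ir},\\
cH\dist(u,\Lambda_H)&\text{on the cell of }Q,
\end{cases}
\end{equation}
with the corresponding bounds on the $B$-cells.

Each ridge profile $\varphi$ above satisfies $\varphi(y)=\frac12\int|y-b|\,\varphi''(db)$, and the measure $\varphi''$ has total variation $O(1)$. The function $|w_n|\psi((w_1,\dots,w_d)/w_n)$ is smooth and even on the sphere, so it is a cosine transform. Hence $\pi(u)=\int x(u)_+\,d\nu_\pi(x)$ for an even signed measure with $\int|x|\,d|\nu_\pi|\le C$. Define
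\[
J_A(f)=\int|f-f_{\mu_A}|\,d\nu_A+\int f\,d\nu_\pi ,
\]
and define $J_B$ in the same way with $\nu_B$. Since $\nu_\pi$ annihilates linear functions, the second term equals $\int\pi\,d\mu\ge0$ when $f$ is admissible with measure $\mu$.

\subsection{The cost of missing atoms}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $f$ be admissible with measure $\mu$ and $t(f)\ge1/3$. If $\mu$ has at least $k\ge1$ fewer atoms than $\mu_A^\circ$ in the $A$-cells, then
\[
J_A(f)\ge cH^{d+2+9\epsilon}k^p .
\]
The same holds for $B$, with its own mesh size, when $t(f)\le2/3$.
\end{lemma}

\begin{proof}
Put $\cE=J_A(f)$. Since $k\le N_A$, we may assume that $\cE$ is smaller than a constant of our choice.

\emph{Step 1: normalizing the atoms.}
Delete the atoms in $Z_0$, and project the atoms in the cell of each $A$-segment onto its line. By \eqref{eq:price}, this changes $f(x)$ by at most $C\cE|x|$.

Next spread each atom $u$ in the cell of $Q$ over the vertices of a cube of $\Lambda_H$ containing it, using multilinear interpolation weights. This preserves moments, so it affects only inputs that vanish within $\sqrt dH$ of $u$. By (S) and (T2), the inputs in (D2) and (D3), and those defining $t$, are unaffected. The affected inputs in (D1) have measure $O(H)$, and the change per unit mass is at most $C\dist(u,\Lambda_H)$. By \eqref{eq:price}, the total change in $L^1(\nu_A)$ is $O(\cE)$. Also, all but a fraction $C\dist(u,\Lambda_H)/H$ of the mass at $u$ goes to one nearest lattice point. The mass sent elsewhere totals at most $CH^{-2}\cE$.

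Let $f$ now denote the modified function, put $t=t(f)\ge1/4$, and define $g$ by \eqref{eq:g}. Because $\Delta=0$ on the data,
\begin{equation}\label{eq:small}
\int|g|\,d\nu_A\le C\cE .
\end{equation}
For an $A$-piece $P$, let $z_P$ be the modified measure coming from its cell, minus $t\mu_A^\circ|_P$. Every remaining atom outside the cells contributes a linear function on each family, since the families are connected and none of their inputs vanishes at it.

\emph{Step 2: the segments.}
Control inputs with $b\le1$ are positive on the $B$-cells. For these inputs,
\[
g(x_{\tau,b})=g_0(\tau,b)+\sum_Pf_{z_P}(x_{\tau,b})
\]
with $g_0$ affine. The sum vanishes when $|b|\le1$. By the definition of $t$, the function $g_0$ does not depend on $\tau$. By \eqref{eq:small} and the first two inputs in (D3), its coefficients are $O(\cE)$.

For $I=I_{ir}$, put $g_I(y)=\int(u_i-y)_+\,dz_I(u)$. We claim that
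\begin{equation}\label{eq:segments}
\int|g_I|\,d\varrho_I\le C\cE,\qquad\text{and the moments of $z_I$ are }O(\cE).
\end{equation}
Treat the segments in decreasing order of $\xi$. By (S) and (T2), the input $x_I(y)$ is positive on the segments already treated, which therefore contribute $O(\cE)$. It is negative on the remaining $A$-cells other than that of $I$, and on the spread atoms. Hence $g(x_I(y))=a_ig_I(y)+O(\cE)$ with $a_i\in\{1,1+\tau\}$, and \eqref{eq:small} gives the integral bound. On $[-4,-2]$ the function $g_I$ is affine. Its two coefficients determine the moments of $z_I$, since $z_I$ lies on a line. This proves \eqref{eq:segments}.

Write $z=z_Q$. It is a function on $\Lambda_H$ that is nonnegative off $\Gamma$. The last input $x$ in (D3) lies between $1$ and $C$ on the support of $z$, and \eqref{eq:small} and \eqref{eq:segments} give $|\int x\,dz|\le C\cE$. Therefore
\begin{equation}\label{eq:mass}
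\norm z_1\le C\norm{z_-}_1+C\cE .
\end{equation}

\emph{Step 3: from zeros to intervals.}
On $\D_i$, put $g_Q=g-\sum_rg_{I_{ir}}(b-a'\cdot c_{ir})$. By (T1), it differs from $f_z$ by a linear function. By \eqref{eq:small}, \eqref{eq:segments}, and the choice of $\varrho_I$, its $L^1$ norm for the measure (D1) is $O(\cE)$.

For fixed $a'$, the measure $\partial_b^2g_Q$ on the interior of $B(a')$ is the image of $z$ under $u\mapsto a\cdot u$. For good $a'$, consecutive data points are at most $2h_0$ apart. Linear interpolation between them thus has $L^1$ error at most $Ch_0^2\norm z_1$. If $B_1(a')$ is $B(a')$ shortened by $2h_0$ at both ends, we obtain
\begin{equation}\label{eq:lines}
\int_{a'\text{ good}}\int_{B_1(a')}|g_Q|\,db\,da'\le C\cE+Ch_0^2\norm z_1 .
\end{equation}

\emph{Step 4: the half-space norm.}
Let $V$ be the largest half-space norm of $z$ on a class of $G$. Fix a class, with its index $i$ and orthant, and let $\chi$ be a fixed smooth probability density supported in the directions $a'$ allowed by \eqref{eq:visible}. Put $h=H^{1+\epsilon}$. Let $\phi$ be the $\lceil3d/\epsilon\rceil$th derivative of a function in $C_c^\infty(-1,1)$, chosen so that $\phi(0)=1$. Define
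\[
\Psi_a(y)=\sum_uz(u)\,\phi\Bigl(\frac{a\cdot u-y}h\Bigr),
\qquad
\tilde z(v)=\int\chi(a')\,\Psi_a(a\cdot v)\,da' .
\]
The coefficient of $z(v)$ in $\tilde z(v)$ is one. If $u\ne v$ differs from $v$ only in coordinate $i$, its coefficient is zero, because $h<H$. Otherwise $|u_j-v_j|\ge H$ for some $j\ne i$. Each integration by parts in $a'_j$ then gains a factor $h/H$, so the coefficient is $O(H^{3d})$. As $|G|=H^{-d}$, it follows that $\norm{z-\tilde z}_{\rm hs}\le CH^{2d}\norm z_1$ on the class.

Let $B_2(a')$ be $B(a')$ shortened by $H/4$ at both ends. By \eqref{eq:visible}, it contains $a\cdot v$ for every $v$ in the class. The fundamental theorem of calculus gives
\[
\norm{v\mapsto\Psi_a(a\cdot v)}_{\rm hs}\le\sup_{B_2(a')}|\Psi_a|+\int_{B_2(a')}|\Psi_a'| .
\]
The right side is always at most $C\norm z_1$. Moreover $h+2h_0<H/4$, so for $y\in B_2(a')$,
\[
\Psi_a(y)=h^{-2}\int_{B_1(a')}\phi''\Bigl(\frac{b-y}h\Bigr)g_Q(a',b)\,db .
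\]
The right side of the norm bound is therefore also at most $Ch^{-2}\int_{B_1(a')}|g_Q|\,db$. Use the first estimate for bad $a'$ and the second for good $a'$. Since $h_0^2/h^2\le H^{(d-1)/2+2\epsilon}$, the bounds \eqref{eq:bad} and \eqref{eq:lines} yield
\[
V\le Ch^{-2}\cE+CH^{(d-1)/2+\epsilon}|\log H|^{d-1}\norm z_1 .
\]
In the other direction, \eqref{eq:mass} and Lemma~\ref{lem:grid}(ii) with $S=G$ give
\[
\norm z_1\le C|\log H|^3H^{-(d-1)/2}V+C\cE .
\]
Because $H^\epsilon|\log H|^{d+2}\to0$, these two inequalities imply
\begin{equation}\label{eq:V}
V\le Ch^{-2}\cE .
\end{equation}

\emph{Step 5: counting.}
In some $A$-cell, the original measure has $k'\ge ck$ fewer atoms than $\mu_A^\circ$.

Suppose this is the cell of $I=I_{ir}$. Consider the disjoint open intervals of length $h_r$ centered at the atoms of $\mu_A^\circ$ on $I$. At least $k'$ of them contain no projected atom. On each such interval $g_I$ has exactly one kink, at the center, of size $t|q_{ir}|h_r$. Its integral in absolute value there is at least $ch_0^3$. By \eqref{eq:segments}, $\cE\ge ckh_0^3$. This suffices, because $3(d+3)/4\le d+2$.

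Suppose instead it is the cell of $Q$. Then some $S\subset\Gamma$ with $|S|=k'$ contains none of the nearest lattice points chosen in Step~1. It receives mass at most $CH^{-2}\cE$. By Lemma~\ref{lem:grid}(ii) and \eqref{eq:V},
\[
t\gamma H^dk'\le\sum_{v\in S}z_-(v)+CH^{-2}\cE\le C|\log H|^3h^{-2}\cE\,(k')^{1-p}.
\]
Since $\gamma h^2=H^{2+8\epsilon}$, the claim follows.

For $B$, run the same argument on $f(x^*)$. This reflects the measure and fixes the two inputs that define $t$.
\end{proof}

The next proposition collects all that is needed later. In it, $\norm\cdot_\infty$ is the supremum over the unit sphere.

\begin{proposition}[Competing networks]\label{prop:stage}
For every $\varepsilon>0$ there is $C\ge1$ with the following property. Let $N_A,N_B\ge C$ be integers and $0<\omega\le1$. There are measures $\mu_A,\mu_B$ with at most $N_A,N_B$ atoms, a functional
\[
J(f)=\int|f-f_{\mu_A}|\,d\nu+\int f\,d\nu',\qquad \nu\ge0,\quad\int|x|\,d(\nu+|\nu'|)\le C,
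\]
and an affine functional $t$ that is $C$-Lipschitz on networks for $\norm\cdot_\infty$, such that:
\begin{enumerate}
\item[(a)] $J\ge0$ on admissible functions, $J(0)\le C$, $J(f_{\mu_A})=J(f_{\mu_B})=0$, $t(f_{\mu_A})=1$, and $t(f_{\mu_B})=0$.
\item[(b)] For each $k\ge C$, some measure $\mu^{(k)}$ with at most $k$ atoms has $J(f_{\mu^{(k)}})\le C\omega k^{-\alpha}$.
\item[(c)] If $f$ is admissible with at most $N_A+N_B/2$ atoms and $1/3\le t(f)\le2/3$, then $J(f)\ge\Theta/C$, where
\[
\Theta=\min\{N_B^{\,p}N_A^{-\rho-\varepsilon},\ \omega N_B^{-\alpha-\varepsilon}\}.
\]
\item[(d)] The measures $\mu_A,\mu_B,\mu^{(k)}$ are admissible, have zero moments and output norm at most $C$, and lie on the pieces and auxiliary points, inside $\{|\xi\cdot u|\le C\}$.
\item[(e)] Adding $f_\mu$ changes neither $J$ nor $t$ if $\mu$ has zero moments and lies in $Z\cap\{\xi\cdot u>C\}$ or in $Z\cap\{\xi\cdot u<-C\}$.
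\end{enumerate}
\end{proposition}

\begin{proof}
Take $\epsilon=\min\{1/4,\varepsilon/5\}$ and $J=J_A+\omega J_B$. Property (a) holds by construction.

For (b), apply the last part of Lemma~\ref{lem:prune} to each piece of $\mu_B^\circ$, with $\varrho=\nu_B$, and keep the auxiliary atoms. The price stays zero. No input of $\nu_A$ vanishes on a $B$-piece, and the moments of each piece are preserved, so $J_A$ stays zero as well. Thus $J=\omega J_B\le C\omega k^{-\alpha}$, and (d) is clear.

In (c), the $A$-cells and the $B$-cells together lack at least $N_B/2-O(1)$ atoms. One side lacks at least $N_B/8$. Apply Lemma~\ref{lem:rigid} to that side, recalling that its mesh size is comparable to $N_A^{-1/d}$ or $N_B^{-1/d}$.

For (e), the set $Z$ has a compact cross-section. Far enough along either end, $\pi$ vanishes and every input of the families has constant sign.
\end{proof}

\section{Barrier Rates and Optimal Approximation Transfer}\label{sec:rates}

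We now turn a finite or infinite sequence of these functionals into one learning problem. For stage $j\ge1$, fix $\varepsilon_j>0$. Choose an affine bijection $T_j$ of $\R^d$ that moves points only along $\xi$ and maps the slab in (d) into $\{2^{-j}<\xi\cdot u<2^{1-j}\}$. It preserves $Z$ and $\varsigma$. Push the measures on $\R^d$ forward by $T_j$, and replace each input $x$ by $x\circ T_j^{-1}$.

Proposition~\ref{prop:stage} remains true for the transported objects $J_j,t_j,\mu_{A,j},\mu_{B,j}$, with the new slab and a larger constant $C_j$. This constant does not depend on the parameters $N_{A,j},N_{B,j},\omega_j$. Write $\Theta_j$ for the quantity in (c).

\begin{lemma}[Realization]\label{lem:realize}
There is $\kappa_n\in(0,1]$ with the following property. For $0<\kappa\le\kappa_n$ and $0<\delta_j\le2^{-j-1}/C_j$, there are an absolute-loss problem and a number $F_*$ such that:
\begin{enumerate}
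\item[(i)] Let each $\mu_j$ be zero or one of the measures in (d) for stage $j$, with finitely many nonzero. The network $\sum_j\delta_jf_{\mu_j}$, written with unit rows, has objective $F_*+\kappa\sum_j\delta_j^2J_j(f_{\mu_j})$.
\item[(ii)] Every network has objective at least $F_*$. If its width is at most $N_{A,j}+N_{B,j}/2$ and $t_j(\Phi/\delta_j)=1/2$, its objective is at least $F_*+\kappa\delta_j^2\Theta_j/(12C_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth even function $\eta:S^{n-1}\to[-1,1]$ as follows. It vanishes outside the directions $\pm(u,1)$ with $u\in Z$, and $\varsigma(u)\eta\ge0$ at those directions. It equals $\varsigma(u)$ when $0\le\xi\cdot u\le1$ and $u+\R\xi$ meets a piece or an auxiliary point. Such $u$ form a compact subset of the interior of $Z$, so $\eta$ exists. Extend it by positive homogeneity and write $\eta(w)=\int(w\cdot x)_+\,d\nu_\eta(x)$. Consider
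\[
\mathcal F=\norm\theta_1-\int\Phi\,d\nu_\eta+\sum_j\delta_j^2J_j(\Phi/\delta_j).
\]
By homogeneity, move all inputs to the unit sphere. Then $\mathcal F-\norm\theta_1$ is an integral of terms $|\Phi(x)-y|$ with $|y|\le1$ and of terms $\pm\Phi(x)$. The total weight is at most $1/\kappa_n:=|\nu_\eta|(S^{n-1})+1$. Replace each $\pm\Phi(x)$ by $|\Phi(x)\pm1|-1$, which is never smaller and is equal when $|\Phi(x)|\le1$. Multiply the weights by $\kappa$ and put the remaining probability at $(X,Y)=(0,0)$. This defines an absolute-loss problem and a constant $F_*$ with
\[
F_m\ge F_*+\kappa\mathcal F,\qquad\text{with equality if }\norm\theta_1\le1 .
\]
The networks in (i) have $\norm\theta_1\le\sum\delta_jC_j\le1/2$ and $\int\Phi\,d\nu_\eta=\sum\theta_i\eta(w_i)=\norm\theta_1$. The stages do not interact, by (e). This proves (i).

For (ii), let $f$ be the sum of the neurons with $\theta_i\eta(w_i)>0$, and let $D$ be the sum of $|\theta_i|$ over the others. Each retained row is a multiple of some $(u,1)$ with $u\in Z$ and $\sgn\theta_i=\varsigma(u)$. Reversing a row changes its neuron by a linear function. Hence $f$ is admissible, with no more atoms than the width. Also $\norm{\Phi-f}_\infty\le D$ and $\norm\theta_1-\int\Phi\,d\nu_\eta\ge D$. Since $\sum\delta_jC_j\le1/2$,
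\[
\mathcal F\ge D/2+\sum_j\delta_j^2J_j(f/\delta_j)\ge0 .
\]
Suppose $t_j(\Phi/\delta_j)=1/2$. Either $D\ge\delta_j/(6C_j)$, or $t_j(f/\delta_j)\in[1/3,2/3]$ and (c) applies. As $\Theta_j\le1$, both cases give the stated bound.
\end{proof}

\begin{theorem}[Barriers above an optimal width]\label{thm:two}
Let $n\ge3$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass}, if $e(l)=e_\infty$ and $m\ge l$, then
\[
\bb_m(e(m))\le C\,L\,\E|X|\,\frac{e_\infty-\underline R}{\kappa}\;l^{\frac n{2n-2}}\,m^{-\frac{n+1}{n-1}} .
\]
\item[(ii)] For every $\varepsilon>0$ there are $c,l_0>0$ with the following property. For all $l_0\le l\le m$ and $0<\kappa\le\kappa_n$, some absolute-loss problem has $e(l)=e_\infty$ and
\[
\bb_m(e(m))\ge c\,\kappa\;l^{\frac n{2n-2}}\,m^{-\frac{n+1}{n-1}-\varepsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $l\le m/(4n+8)$, this is Theorem~\ref{thm:upper}. Otherwise $l^pm^{-\rho}\ge cm^{-\alpha}$. Use that theorem with reference width $k=\lfloor m/(4n+8)\rfloor$, and bound $e(k)-e_\infty$ by pruning a minimizer with Lemma~\ref{lem:prune}. This requires $k\ge4n+8$. For the boundedly many smaller $m$, connect the endpoints through $\theta=0$, at a cost of at most $L\,\E|X|\,(e_\infty-\underline R)/\kappa$.

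(ii) Use one stage, with $N_A=m$, $N_B=l$, $\omega=1$, and $\delta_1=1/(4C_1)$. By Lemma~\ref{lem:realize}, both $\delta_1f_{\mu_{A,1}}$ and $\delta_1f_{\mu_{B,1}}$ attain $F_*$, so $e(l)=e_\infty=F_*$. Along any path between them in $\mathcal W_m$, the continuous function $t_1(\Phi/\delta_1)$ passes through $1/2$. Finally, $\Theta_1=l^pm^{-\rho-\varepsilon}$ because $\alpha=\rho-p$ and $l\le m$.
\end{proof}

\begin{theorem}[Optimal transfer exponent]\label{thm:transfer}
Let $s\ge\alpha=(n+2)/(2n-2)$ and $\beta=\beta(s)=2(n+1)s/(2(n-1)s+n)$.
\begin{enumerate}
\item[(i)] Let $n\ge2$. Under Assumption~\ref{ass}, if $e(l)-e_\infty=O(l^{-s})$, then $\bb_m(\lambda_m)=O(m^{-\beta})$ for every bounded sequence $\lambda_m\ge e(m)$.
\item[(ii)] Let $n\ge3$ and $0<\kappa\le\kappa_n$. There is one absolute-loss problem such that $e(l)-e_\infty\le l^{-s}$ for all $l\ge1$, and
\[
\limsup_{m\to\infty}\ m^{\beta+\varepsilon}\,\bb_m\bigl(e(m)+2^{-m}\bigr)=\infty\qquad\text{for every }\varepsilon>0 .
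\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $s\ge\alpha$, we have $\rho/(s+p)\le1$. For large $m$, take $l=\lfloor m^{\rho/(s+p)}/(4n+8)\rfloor$ in Theorem~\ref{thm:upper}. Both terms are $O(m^{-\beta})$.

(ii) Let $\varepsilon_j=1/j$. For integers $l_j\ge C_j$ chosen below, set
\[
N_{B,j}=l_j,\qquad N_{A,j}=\bigl\lceil l_j^{(s+p)/\rho}\bigr\rceil,\qquad\omega_j=l_j^{\alpha-s},\qquad m_j=N_{A,j}+\sum_{i<j}l_i .
\]
Then $N_{A,j}\ge l_j$, and
\[
\Theta_j\ge2^{-\rho}\,l_j^{-s}N_{A,j}^{-1/j}\ge2^{-\rho}m_j^{-\beta-1/j}.
\]
For every $k\ge0$, stage $j$ has a measure with at most $k$ atoms and cost at most $C_j'(k+1)^{-s}$, where $C_j'\ge C_j$ does not depend on $l_j$. Indeed, use zero for $k<C_j$ and $\mu_{B,j}$ for $k\ge l_j$. In between use (b), noting that $\omega_jk^{-\alpha}\le k^{-s}$.

Put $m_0=0$ and choose the parameters in the order $\delta_1,l_1,\delta_2,l_2,\dots$. Take $\delta_j\le2^{-j-1}/C_j$ so small that
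\begin{equation}\label{eq:delta}
\delta_j^2C_j'\le2^{-j(s+1)-m_{j-1}} .
\end{equation}
Then take $l_j$ so large that $m_j>m_{j-1}$, $l_j\ge2\sum_{i<j}l_i$, and
\begin{equation}\label{eq:l}
\frac{\kappa\delta_j^2\Theta_j}{12C_j}\ge m_j^{-\beta-2/j}+2^{1-m_j}.
\end{equation}
Consider the problem given by Lemma~\ref{lem:realize}. At width $l$, give $\lfloor2^{-j}l\rfloor$ neurons to stage $j$. By \eqref{eq:delta},
\[
0\le e(l)-F_*\le\sum_j\delta_j^2C_j'\,2^{js}l^{-s}\le l^{-s}.
\]
Thus $e_\infty=F_*$, and the approximation rate holds at every width.

At width $m_j$, compare the two networks
\[
\sum_{i<j}\delta_if_{\mu_{B,i}}+\delta_jf_{\mu_{A,j}}
\qquad\text{and}\qquad
\sum_{i<j}\delta_if_{\mu_{B,i}}+\delta_jf_{\mu_{B,j}} .
\]
Only the stages after $j$ contribute to their excess objective, which is at most $2^{-m_j}$ by \eqref{eq:delta}. Both therefore lie in the sublevel of $\lambda=e(m_j)+2^{-m_j}$, and $\lambda\le F_*+2^{1-m_j}$.

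By (a) and (e), the function $t_j(\Phi/\delta_j)$ equals one at the first network and zero at the second. Every path between them passes through the value $1/2$. Since $m_j\le N_{A,j}+N_{B,j}/2$, Lemma~\ref{lem:realize}(ii) and \eqref{eq:l} give $\bb_{m_j}(\lambda)\ge m_j^{-\beta-2/j}$.
\end{proof}

\begin{remark}[The shape of the transfer]
For $s\le\alpha$ the hypothesis always holds, by \eqref{eq:universal}, so the optimal exponent for $n\ge3$ is $\beta(\alpha)=\alpha$. For $s>\alpha$, the function $\beta$ is strictly increasing and $\beta(s)<\min\{s,\rho\}$. Every improvement in the approximation rate lowers the worst barriers, but none transfers in full.
\end{remark}

\section{Discussion and Limitations}\label{sec:discussion}

The lower bounds need $n\ge3$. This is used in the layout, in the inequality $p<1$, and in fitting an oscillation finer than the grid into a negligible share of the neurons. For $n=2$, Theorem~\ref{thm:transfer}(i) gives the exponent $3s/(s+1)$ for $s\ge2$, and we do not claim that it is optimal.

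Our results identify exponents and leave a factor $m^{o(1)}$ undetermined. In Theorem~\ref{thm:two} the distribution depends on both widths, and the endpoints are exact minimizers. In Theorem~\ref{thm:transfer} the distribution is fixed, the endpoints are within $2^{-m}$ of optimal, and the lower bound holds along a subsequence.

The examples use the absolute loss and a specially designed distribution. They show what can be deduced from Assumption~\ref{ass} and an approximation rate alone. Smooth losses, such as the Huber and cross-entropy losses in the experiments of \cite{Bat}, or regular input laws may allow faster decay.

\section{Conclusion}

In input dimension at least three, the worst barrier is governed by two quantities: the error of the best width-$l$ network, and the cost $l^{n/(2n-2)}m^{-(n+1)/(n-1)}$ of making room for it. Local pruning achieves this cost, and two networks that agree on all the data show that no path can improve on it by a power of $m$. Balancing the two quantities gives the optimal transfer exponent $2(n+1)s/(2(n-1)s+n)$.

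\end{document}
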